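\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{Le}[Th]{Lemma}
\newtheorem{Co}[Th]{Corollary}
\newtheorem{Ex}[Th]{Example}
\newtheorem{Rem}[Th]{Remark}
\newcommand{\proof}{\noindent{\bf Proof:~}}
\newcommand{\done}{\hfill$\Box$\par\medskip}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the price of anarchy in a single server queue with travel costs and a waiting room of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

We study an observable M/G/1/$K$ queue whose customers pay linear waiting and travel costs. Customers within distance $y$ of the server arrive at rate $\lambda(y)$. Hassin, Nowik and Shaki found a formula for the limit of the price of anarchy (PoA) in the loss system, $K=1$, as the service value $R$ grows. We treat every capacity $K\le\infty$ and every equilibrium, letting $R\to\infty$ with the other parameters fixed. For $K\ge2$ we assume that the service time has finite variance.

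For finite $K$, PoA converges to $1+a<\infty$ if and only if $\lambda$ is regularly varying with index $a$. For $K=\infty$, PoA converges to $1$ if the total arrival rate is below the service rate $\mu$, and is of exact order $R$ if it is above $\mu$. If the two rates are equal, PoA converges if and only if $y(\mu-\lambda(y))$ has a limit in $[0,\infty]$. In that case we give the limit explicitly. It lies in $[1,2]$ and involves the second moment of the service time.

For exponential service we also bound PoA at all parameter values. In particular, if the load $\rho$ offered to an empty system in equilibrium is at most $1$, then $\PoA\le1+\rho$ for every capacity and every intensity function, and this bound is sharp.

\medskip
\noindent{\bf Keywords:} price of anarchy, observable queue, travel costs, M/G/1 queue, regular variation.

\section{Introduction}

A customer who joins a queue delays later customers and has no reason to take this into account. Naor \cite{N} showed that, as a result, an observable M/M/1 queue with identical customers grows longer than is socially desirable. The literature that followed is surveyed in \cite{HH,H}. The loss is measured by the price of anarchy (PoA), which is the optimal social welfare divided by the equilibrium welfare.

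Gilboa-Freedman, Hassin and Kerner \cite{GHK} study PoA in Naor's model. Its worst case rises to $2$ as the load approaches $1$, and is infinite exactly when the load exceeds $1$.

Hassin, Nowik and Shaki \cite{HNS}, the work closest to ours, make the customers heterogeneous by charging them for travel. Customers within distance $y$ arrive at rate $\lambda(y)=\int_0^yh(t)dt$, and $x_e$ is the largest distance from which it pays to reach an idle server. Their main result concerns the M/G/1/1 loss system. It states that
\begin{equation}\label{Q}
\lim_{x_e\to\infty}\PoA=\lim_{y\to\infty}Q(y),\qquad\text{where}\quad
Q(y)=\frac{\int_0^yh(t)dt}{\int_0^y(1-t/y)h(t)dt},
\end{equation}
whenever one of the limits exists \cite[Theorems 3.4 and 3.6]{HNS}. The limit is $1$ if $\lambda$ is bounded. For unbounded $\lambda$, they show that convergence of $yh'(y)/h(y)$ is sufficient for the limit to exist. When waiting is allowed, they show by an example, with exponential service and constant $h$, that PoA is unbounded.

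Moshkovitz, Nowik and Shaki \cite{MNS} extend the model to a loss system with two servers. Anily and Haviv \cite{AH} study PoA in a loss system with unobservable routing. Neither model has a waiting room.

With a waiting room and general service times, the delay that a customer expects depends on the strategy of the others, through the residual service time. Kerner \cite{K1,K2} analyses this dependence and constructs equilibria recursively for identical customers; see also Oz, Adan and Haviv \cite{OAH}. Such equilibria need not be unique. We use Kerner's recursive construction, and we prove estimates on the residual service time that hold in all equilibria.

In this paper we determine the behaviour of PoA for every capacity $K$. In the limit theorems the service value $R$ tends to infinity, everything else is fixed, and for $K\ge2$ the service time $B$ has finite variance.

We first consider a finite capacity. We show that PoA and $Q$ have the same upper limit and the same lower limit. Thus \eqref{Q} holds for every finite $K$, and the sufficient condition of \cite{HNS} can be replaced by a necessary and sufficient one (Theorem \ref{Tfin}). This last step is an application of Karamata's theory \cite{BGT}, which Colini-Baldeschi, Cominetti and Scarsini \cite{CCS} used earlier for limits of PoA in routing games.

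For an unlimited queue \eqref{Q} fails, and Theorem \ref{Tinf} gives the replacement. PoA tends to $1$ if $\int_0^\infty h<\mu$, and is of order $R$ if $\int_0^\infty h>\mu$. If $\int_0^\infty h=\mu$, then PoA converges exactly when $b=\lim_{y\to\infty}y\int_y^\infty h$ exists in $[0,\infty]$, and
$$\lim_{R\to\infty}\PoA=1+\left(1+\frac{2c_t\,b}{c_w\,\mu^2E[B^2]}\right)^{-1},$$
where $c_t$ and $c_w$ are the unit costs of travel and waiting.

Finally, for exponential service we give a bound that requires no limit (Theorem \ref{Texp}). It equals $1+\rho$ when $\rho=\lambda(x_e)/\mu\le1$, and it is then sharp. Hence the value $2$ found in \cite{GHK} for identical customers remains the worst case over all intensity functions with $\rho\le1$. For $\rho>1$ the bound is sharp up to a factor that tends to $1$ as the bound grows.

\section{Model description}

We use the model of \cite{HNS}, with the capacity as an additional parameter.
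\begin{enumerate}
\item Customers within distance $y$ of the server form a Poisson stream of rate $\lambda(y)=\int_0^yh(t)dt$. The intensity $h$ is nonnegative and locally integrable, and $\lambda_\infty=\int_0^\infty h\in(0,\infty]$. We put $\lambda(y)=0$ for $y\le0$.
\item One server serves in order of arrival. The system holds at most $K\in\{1,2,\dots,\infty\}$ customers, including the one in service.
\item Service times are independent copies of $B>0$, with $E[B]=1/\mu$. If $K\ge2$, then $E[B^2]<\infty$.
\item Service is worth $R$. Time in the system costs $c_w>0$ per unit. Travel takes no time and costs $c_t>0$ per unit distance.
\item A customer sees only his own distance and the number in the system. He joins if there is room and his expected net benefit is nonnegative.
\end{enumerate}
Write
$$x=x_e=\frac{R\mu-c_w}{c_t\mu},\qquad \delta=\frac{c_w}{c_t\mu},\qquad \sigma=\frac{\mu^2E[B^2]}2,\qquad \rho=\frac{\lambda(x_e)}\mu,$$
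and assume $\rho>0$. The theorems are stated in the original units. In the rest of this section and in the proofs we choose units with $\mu=c_t=1$, which does not change PoA. The function
$$L(y)=\int_0^y\lambda(t)dt=\int_0^\infty(y-t)^+h(t)dt$$
is convex and nondecreasing on $\mathbb R$, and $Q(y)=y\lambda(y)/L(y)\ge1$.

A strategy is a sequence of real thresholds $(x_n)_{0\le n<K}$: a customer who sees $n$ others joins if his distance is at most $x_n$. The joining rates are $\lambda_n=\lambda(x_n)$, with $\lambda_K=0$ if $K$ is finite. Let $m$ be the first index with $\lambda_m=0$. Let $N$ be the stationary number in the system, and $\pi_n=P(N=n)$. For $n\ge1$ let $r_n$ be the mean residual service time given $N=n$, and put $r_0=1$. A customer who sees $n$ others expects to wait $w_n=n-1+r_n$ before service. If his distance is $y$, his expected net benefit is $x-\delta w_n-y$.

Social welfare is the expected net benefit of all customers per unit time. Let $S^*$ be its supremum over strategies with a stationary regime and $E[N]<\infty$. A strategy is an \emph{equilibrium} if
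\begin{equation}\label{eq}
x_n=x-\delta(n-1+r_n)\qquad\text{for all } n\le m \text{ with } n<K .
\end{equation}
In an equilibrium $x_n\le\min\{x,\,x-\delta(n-1)\}$, so $m<x/\delta+2$. Its welfare and its price of anarchy are
\begin{equation}\label{Se}
S_e=\sum_{n<m}\pi_nL(x_n),\qquad \PoA=\frac{S^*}{S_e}\ge1 .
\end{equation}
All limits below refer to an arbitrary choice of one equilibrium for each $R$.

We record some balance equations for a strategy with $1\le m<\infty$. They are of a standard kind for state-dependent arrival rates (compare \cite{K1,OAH}). Those involving $r_n$, $n\ge1$, are needed only when $K\ge2$. Put
$$u_n=\lambda_n\pi_n,\qquad U_n=u_0+\dots+u_n,\qquad v_n=u_nr_n,\qquad \psi(t)=E(B-t)^+,$$
with $U_n=0$ for $n<0$. Transitions from $j+1$ to $j$ are as frequent as transitions from $j$ to $j+1$. Hence services that start with $j$ customers present occur at rate $s_j$, where $s_1=u_0+u_1$ and $s_j=u_j$ for $j\ge2$.

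During such a service the number in the system is a pure birth process. Let $q_{jn}(t)$ be the probability that this birth process is at $n$ at time $t$. Let $T_{jn}$ be the time it needs to pass $n$, a sum of independent exponentials with rates $\lambda_j,\dots,\lambda_n$. Adding the contributions of all services gives, for $1\le n\le m$,
\begin{equation}\label{pi}
\pi_n=\sum_{j=1}^ns_j\int_0^\infty q_{jn}(t)P(B>t)dt,\qquad
\pi_nr_n=\sum_{j=1}^ns_j\int_0^\infty q_{jn}(t)\psi(t)dt .
\end{equation}
The density of $T_{jn}$ is $\lambda_nq_{jn}$, with $T_{jm}=\infty$. So
\begin{equation}\label{uv}
u_n=\sum_{j=1}^ns_jP(T_{jn}<B),\qquad v_n=\sum_{j=1}^ns_jE(B-T_{jn})^+ .
\end{equation}
Summing \eqref{pi} over $n$ and using $\int_0^\infty\psi=\sigma$ gives
\begin{equation}\label{sum}
U_{m-1}=1-\pi_0,\qquad \sum_{n\ge1}\pi_nr_n=\sigma(1-\pi_0).
\end{equation}
We call $U_{m-1}$ the throughput. Next, multiply $q_{jn}'=\lambda_{n-1}q_{j,n-1}-\lambda_nq_{jn}$ by $s_j\psi$, integrate by parts, and sum over $j$. Since $\psi(0)=1$, $\psi'(t)=-P(B>t)$ almost everywhere, and $v_0=u_0$, we get
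\begin{equation}\label{diff}
v_{n-1}-v_n=(1-\lambda_n)\pi_n\quad(1\le n\le m),\qquad v_m=0 .
\end{equation}

Let $\Gamma_i$ be a sum of $i$ independent unit exponentials, independent of $B$. For $\theta>0$ and $i\ge0$ put $f_i(\theta)=P(\Gamma_{i+1}<\theta B)$. These numbers are positive, decrease in $i$, and sum to $\theta$. By \eqref{uv}, and trivially for $n=0$,
\begin{equation}\label{low}
u_n\ge\sum_{j=0}^nu_jf_{n-j}(\theta)\qquad\text{if }\lambda_0,\dots,\lambda_n\ge\theta .
\end{equation}

\begin{Pro}\label{Pex}
An equilibrium exists. For finite $K$, the throughput of a strategy is nondecreasing in its joining rates.
\end{Pro}

\proof
Rewrite the first equation of \eqref{uv} as
$$u_nP(T_{nn}\ge B)=u_0P(T_{1n}<B)+\sum_{1\le j<n}u_jP(T_{jn}<B).$$
This recursion also gives the correct value $u_n=0$ for $n\ge m$. By induction, $u_n/u_0$ is a continuous nondecreasing function of $\lambda_1,\dots,\lambda_n$ alone. The second claim follows from $(1-\pi_0)/\pi_0=\lambda_0\sum_nu_n/u_0$.

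For existence we proceed state by state, as in \cite{K2}, starting with $x_0=x$. Suppose that $n<K$ and that $\lambda_0,\dots,\lambda_{n-1}>0$ have been chosen. By \eqref{pi} and dominated convergence, $r_n$ is a continuous function of $\lambda_n\ge0$, and it does not depend on later rates. The map $\lambda_n\mapsto\lambda(x-\delta(n-1+r_n))$ therefore has a fixed point in $[0,\lambda(x)]$. Choose one and define $x_n$ by \eqref{eq}. Stop at the first zero rate or at $K$.
\done

The following lemma controls the residual service time, whatever the value of $\lambda_n$.

\begin{Le}\label{Lres}
Let $E[B^2]<\infty$ and $\theta>0$. There is a constant $C_\theta$, depending only on $\theta$ and the law of $B$, such that if $1\le n\le m$ and $\lambda_{n-1}\ge\theta$, then
$$r_n\le C_\theta\,U_{n-1}/u_{n-1}.$$
If also $\lambda_n\le1$, then $u_{n-1}\le C_\theta\pi_n$.
\end{Le}

\proof
Let $j=\max\{n-1,1\}$, so that $s_j\ge u_{n-1}$. If $\lambda_n\le1$, then $q_{jn}(t)\ge(1-e^{-\theta t})e^{-t}$. Hence \eqref{pi} gives $\pi_n\ge cu_{n-1}$ with $c>0$ depending only on $\theta$ and the law of $B$. It also gives $\pi_nr_n\le\sigma U_n\le\sigma(U_{n-1}+\pi_n)$. If $\lambda_n>1$, then \eqref{uv} gives $u_n\ge f_1(\min\{\theta,1\})u_{n-1}$ and $u_nr_n\le U_{n-1}+u_n$. Divide by $\pi_n$ or $u_n$, respectively, and use $U_{n-1}\ge u_{n-1}$.
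\done

\section{A system with a finite capacity}

We say that $F$ has \emph{index} $a\in[0,\infty]$ if $F(ty)/F(y)\to t^a$ as $y\to\infty$ for every $0<t<1$, where $t^\infty=0$. This is regular variation if $a<\infty$, and rapid variation if $a=\infty$. The next lemma is a form of Karamata's theorem and the monotone density theorem \cite{BGT}. We include the short proof in order to cover $a=\infty$ as well.

\begin{Le}\label{Lkar}
Let $F$ be continuous, nonnegative, nondecreasing and not identically zero on $[0,\infty)$. Put $F_1(y)=\int_0^yF$. For $a\in[0,\infty]$ the following are equivalent:
(i) $F$ has index $a$; (ii) $yF(y)/F_1(y)\to1+a$; (iii) $F_1$ has index $1+a$.
\end{Le}

\proof
We have $F_1(y)/(yF(y))=\int_0^1F(ty)/F(y)\,dt$, so (i) implies (ii) by bounded convergence. Integrating $(\log F_1)'=F/F_1$ over $[ty,y]$ shows that (ii) implies (iii). By monotonicity,
$$\frac{F_1(y)-F_1(ty)}{1-t}\le yF(y)\le\frac{F_1(y/t)-F_1(y)}{1/t-1}.$$
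Divide by $F_1(y)$, let $y\to\infty$, and then let $t\uparrow1$. This shows that (iii) implies (ii), with only the left inequality needed when $a=\infty$. For finite $a$, (ii) and (iii) together give (i). For $a=\infty$, (i) follows from (ii) and $F_1(y)\ge(1-t)yF(ty)$.
\done

\begin{Th}\label{Tfin}
Let $K<\infty$, with $E[B^2]<\infty$ if $K\ge2$. Let $R\to\infty$ with the other parameters fixed. For every choice of equilibria,
$$\liminf_{R\to\infty}\PoA=\liminf_{y\to\infty}Q(y),\qquad \limsup_{R\to\infty}\PoA=\limsup_{y\to\infty}Q(y).$$
For $a\in[0,\infty]$, $\PoA\to1+a$ if and only if $\lambda$ has index $a$. If $\lambda$ has no index, PoA has no limit.
\end{Th}

\proof
Fix $z$ with $\theta=\lambda(z)>0$. Put $D=\delta(K+C_\theta/f_K(\theta))$, or $D=0$ if $K=1$. We claim that for $x\ge z+D$, every equilibrium satisfies
\begin{equation}\label{near}
x-D\le x_n\le x\qquad(0\le n<K).
\end{equation}
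This holds for $n=0$. If it holds below $n$, then $n\le m$, and \eqref{low} gives $u_{n-1}\ge f_K(\theta)U_{n-1}$. By Lemma \ref{Lres}, $r_n\le C_\theta/f_K(\theta)$, and \eqref{eq} completes the induction.

Let $\tau(y)$ be the throughput when all thresholds equal $y$. By Proposition \ref{Pex}, $\tau(y)$ increases to some $\tau\in(0,1]$, and no strategy has throughput above $\tau$. By \eqref{near}, the equilibrium throughput $U_{K-1}$ tends to $\tau$. No customer gains more than $x$, and waiting costs accrue at rate at most $\delta K$. So for each fixed $y\ge z$,
$$\tau(y)(x-y)-\delta K\le S^*\le\tau x .$$
Hence $S^*/x\to\tau$.

Put $A(y)=L(y)/\lambda(y)=y/Q(y)$. For $z\le y\le y'$ we have $L(y')\le L(y)+(y'-y)\lambda(y')$, and thus $A(y')\le A(y)+y'-y$. Since $S_e=\sum_{n<K}u_nA(x_n)$, it follows from \eqref{near} that
$$A(x)-D\le S_e/U_{K-1}\le A(x-D)+D .$$
Dividing by $x$ and using $Q\ge1$, we get
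$$\frac1{Q(x)}-o(1)\le\frac1{\PoA}\le\frac1{Q(x-D)}+o(1).$$
This proves the two equalities. The rest is Lemma \ref{Lkar} with $F=\lambda$.
\done

The comparison theorem \cite[Theorem 3.19]{HNS} requires monotone differentiable intensities. These requirements can now be dropped.

\begin{Co}
In the setting of Theorem \ref{Tfin}, if PoA has a limit, then it equals $1+\lim_{y\to\infty}\log\lambda(y)/\log y$. In particular, if the limits exist for $\lambda$ and $\tilde\lambda$, and $\lambda=O(\tilde\lambda)$, then the first limit is at most the second.
\end{Co}

\proof
If $\lambda$ has index $a$, then $\log\lambda(2^{i+1})-\log\lambda(2^i)\to a\log2$. Averaging over $i$ and using monotonicity gives $\log\lambda(y)/\log y\to a$.
\done

\section{A system with an unlimited queue}

By Theorem \ref{Tfin}, a finite total arrival rate forces $\PoA\to1$ whenever the capacity is finite. Without a capacity limit, the total arrival rate must be compared with the service rate.

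\begin{Th}\label{Tinf}
Let $K=\infty$ and $E[B^2]<\infty$. Let $R\to\infty$ with the other parameters fixed. The following hold for every choice of equilibria.
\begin{enumerate}
\item If $\lambda_\infty<\mu$, then $\PoA\to1$.
\item If $\mu<\lambda_\infty\le\infty$, there are constants $0<c<C<\infty$ such that $cR\le\PoA\le CR$ for all large $R$.
\item If $\lambda_\infty=\mu$, then $\limsup\PoA\le2$. PoA converges if and only if $b=\lim_{y\to\infty}y\int_y^\infty h(t)dt$ exists in $[0,\infty]$, and then
$$\lim_{R\to\infty}\PoA=1+\frac1{1+\beta},\qquad \beta=\frac{2c_t\,b}{c_w\,\mu^2E[B^2]} .$$
\end{enumerate}
\end{Th}

Two facts are common to the three cases. The throughput never exceeds $\min\{1,\lambda_\infty\}$. A constant threshold $y$ with $\lambda(y)<1$ gives a stable M/G/1 queue with finite mean waiting time, and so has welfare $\lambda(y)x-O(1)$. Also $L(x_m)=0$ in equilibrium. Therefore
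\begin{equation}\label{opt}
S^*/x\to\min\{1,\lambda_\infty\},\qquad S_e=E[L(x_N)] .
\end{equation}

\noindent{\bf Proof of part 1:}
By Little's law, $E(N-1)^+=\sum_nu_nw_n\le\lambda_\infty E[w_N]$. By \eqref{sum}, $E[w_N]\le E(N-1)^++\sigma$. So $E[w_N]\le\sigma/(1-\lambda_\infty)$. Jensen's inequality gives $S_e\ge L(x-\delta E[w_N])=\lambda_\infty x+o(x)$, and \eqref{opt} completes the proof.
\done

\noindent{\bf Proof of part 2:}
By \eqref{opt} it suffices to bound $S_e$ above and below by positive constants. Fix $z$ with $\theta=\lambda(z)>1$, and fix $J$ with $\theta'=\sum_{i\le J}f_i(\theta)>1$.

Suppose that $\lambda_0,\dots,\lambda_n\ge\theta$. Summing \eqref{low} over the indices $0,\dots,n$ gives $U_n\ge\theta'U_{n-J}$. Using \eqref{low} again,
\begin{equation}\label{geo}
u_n\ge f_J(\theta)(U_n-U_{n-J})\ge pU_n,\qquad p=f_J(\theta)(1-1/\theta')\in(0,1).
\end{equation}
Lemma \ref{Lres} then gives $r_{n+1}\le D:=C_\theta/p$.

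Let $k$ be the largest integer with $x-\delta(k+D)\ge z$. By induction and \eqref{eq}, $\lambda_n\ge\theta$ for all $n\le k$. With $z'=z+\delta(D+2)$, we obtain from \eqref{geo} and \eqref{eq} that
$$U_{k-i}\le(1-p)^i\quad(0\le i\le k),\qquad x_n\le z'+\delta(k-n)\quad(0\le n\le m).$$
In particular, $m-k$ is bounded. Since $L(y)\le y\lambda(y)$,
$$S_e\le\sum_{n<m}u_nx_n\le z'+\delta\sum_{i\ge1}i(1-p)^i .$$

For the lower bound, fix $I$ with $(1-p)^I\le1/4$, and take $x$ so large that $k\ge I$. Then $\pi_0\le u_0\le U_{k-I}\le1/4$. By \eqref{sum}, the boundedly many $u_n$ with $k-I<n<m$ sum to at least $1/2$. One of them satisfies $u_n\ge c$, where $c>0$ does not depend on $x$. For this $n$ we have $\pi_n\ge c/\lambda(z'+\delta I)$ and $\lambda(x_n)\ge c$. Let $z''$ be the least point with $\lambda(z'')\ge c$. Since $\lambda$ is continuous, $L(z'')>0$. Hence $S_e\ge cL(z'')/\lambda(z'+\delta I)>0$.
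\done

We turn to the critical case, $\lambda_\infty=\mu=1$. The function $\eps(y)=1-\lambda(y)$ is nonincreasing and tends to $0$. Define
$$\gamma=\frac1{\delta\sigma},\qquad W(y)=\exp\Big(\gamma\int_0^y\eps(t)dt\Big),\qquad M(x)=\frac{\int_0^1tW(tx)dt}{\int_0^1W(tx)dt}.$$
The next proposition is the counterpart of \eqref{Q}. It holds whether or not PoA converges.

\begin{Pro}\label{Pcrit}
In the setting of part 3 of Theorem \ref{Tinf}, $1/\PoA=M(x)+o(1)$.
\end{Pro}

\proof
All joining rates are at most $1$, so $v_n$ is nonincreasing by \eqref{diff}. Put $c_1=E(B-2\Gamma_1)^+\in(0,1)$ and $C_1=2/c_1$. Let $1\le n\le m$. If $\lambda_n\ge1/2$, the term $j=n$ in \eqref{uv} gives $r_n\ge c_1$, so $\pi_n\le C_1v_n$. If $\lambda_n<1/2$, then \eqref{diff} gives $\pi_n\le2v_{n-1}$. In both cases
\begin{equation}\label{up}
\pi_n\le C_1v_{n-1}\le C_1u_0,\qquad s_n\le2C_1u_0 .
\end{equation}
For large $x$ we also have $u_0\le\pi_0\le2u_0$. Put $g_i=E(B-\Gamma_{i+1})^+\le1$. Then
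\begin{equation}\label{dom}
P(T_{jn}<B)\le f_{n-j}(1),\qquad E(B-T_{jn})^+\le g_{n-j},\qquad \sum_{i\ge0}g_i=\int_0^\infty\psi=\sigma .
\end{equation}

Fix $\eta\in(0,1)$. Let $\bar n$ be the first $n$ with $v_n<\eta u_0$ or $\delta n\ge(1-\eta)x$. Then $1\le\bar n\le m$.

\medskip\noindent\emph{Step 1. There is $c=c(\eta)>0$ such that, for large $x$, every $n\le\bar n$ satisfies $x_n\ge\eta x/2$ and $\pi_n\ge cu_0$.}

Take $x$ so large that $\lambda(\eta x/2)\ge1/2$, and fix $J$ with $2C_1\sum_{i>J}g_i\le\eta/2$. The claim is clear for $n=0$. Let $1\le n\le\bar n$, and suppose that $x_j\ge\eta x/2$ for $j<n$.

If $n\ge2$, then $\eta u_0\le v_{n-1}\le\sum_{j=1}^{n-1}s_jg_{n-1-j}$. By \eqref{up}, the $s_j$ with $n-1-J\le j\le n-1$ sum to at least $\eta u_0/2$. So \eqref{uv} gives
$$u_{n-1}\ge f_J(1/2)\,\eta u_0/2,$$
which is also true for $n=1$. By Lemma \ref{Lres}, $\pi_n\ge cu_0$, with $c$ independent of $n$ and $x$.

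The births are dominated by a unit-rate Poisson process, so $\sum_{j\le n}q_{jn}(t)\le1+\sum_{i\ge1}P(\Gamma_i\le t)=1+t$. This sum is also at most $n\le x/\delta+1$. By \eqref{pi} and \eqref{up},
$$r_n\le\frac{2C_1}c\int_0^\infty\min\{x/\delta+1,\,1+t\}\,\psi(t)dt .$$
The right side does not depend on $n$, and it is $o(x)$ by dominated convergence. Since $\delta(n-1)<(1-\eta)x$, \eqref{eq} gives $x_n\ge\eta x/2$ for large $x$. This completes the induction.

It follows that $\lambda_n\to1$ uniformly for $n\le\bar n$. Since $r_n=v_n/u_n$ and $v_n\le u_0$, it also follows that
\begin{equation}\label{rb}
c_1\le r_n\le2/c\qquad(1\le n\le\bar n).
\end{equation}

\noindent\emph{Step 2. If $x\to\infty$ and $n\to\infty$ with $n\le\bar n$, then $r_n\to\sigma$.}

Any such sequence has a subsequence along which $u_{n-i}/u_0\to\xi_i\in[c/2,C_1]$ for every $i\ge0$. By \eqref{up} and \eqref{dom}, dominated convergence applies in \eqref{uv}. It gives
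$$\xi_i=\sum_{l\ge0}f_l(1)\xi_{i+l}\quad(i\ge0),\qquad \frac{v_n}{u_0}\to\sum_{l\ge0}g_l\xi_l .$$
The first equation expresses $\xi_i$ as a weighted average of $\xi_{i+1},\xi_{i+2},\dots$. So it extends $\xi$ to a bounded solution on all of $\mathbb Z$. The Choquet--Deny theorem \cite{CD} states that a bounded solution of $\xi_i=\sum_lf_l\xi_{i+l}$ on $\mathbb Z$ is constant if $(f_l)$ is a probability distribution whose support generates $\mathbb Z$. Hence $\xi$ is constant, and $r_n=v_n/u_n\to\sum_lg_l=\sigma$.

\medskip\noindent\emph{Step 3. Put $\omega_n=W(x-\delta n)/W(x)$ for $\delta n\le x$, and $\omega_n=0$ otherwise. Then}
\begin{equation}\label{l1}
\sum_{n\ge0}\Big|\frac{\sigma\pi_n}{u_0}-\omega_n\Big|=o(x).
\end{equation}

By \eqref{diff}, for $n\le\bar n$,
$$\log\frac{u_0}{v_n}=\sum_{j=1}^n\log\Big(1+\frac{\eps(x_j)}{\lambda_jr_j}\Big),$$
where $\eps(x_j)\le\eps(\eta x/2)\to0$. Choose $J_x\to\infty$ with $J_x=o(x)$ and $J_x\,\eps(\eta x/2)\to0$. By \eqref{rb}, the terms with $j\le J_x$ contribute $o(1)$. By Step 2, $\lambda_jr_j\to\sigma$ uniformly for $J_x<j\le\bar n$.

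Moreover, $x_j=x-\delta j+O(1)$ by \eqref{rb}. As $\eps$ is monotone, $\sum_{j=1}^n\eps(x_j)$ differs from $\delta^{-1}\int_{x-\delta n}^x\eps$ by $O(\eps(\eta x/2))$. Thus, uniformly for $n\le\bar n$,
$$\log\frac{u_0}{v_n}=(1+o(1))\log\frac1{\omega_n}+o(1),\qquad\text{and so}\qquad \frac{v_n}{u_0}=\omega_n+o(1).$$
Since $\pi_n=v_n/(\lambda_nr_n)$, the terms of \eqref{l1} with $J_x<n\le\bar n$ tend to $0$ uniformly. Every term is at most $\sigma C_1+1$, so the terms with $n\le\bar n$ sum to $o(x)$.

Consider $n>\bar n$, and recall that the terms vanish for $n\ge x/\delta+2$. If $v_{\bar n}<\eta u_0$, then $\pi_n\le C_1\eta u_0$ by \eqref{up}, and $\omega_n\le\omega_{\bar n}\le\eta+o(1)$. Otherwise, at most $\eta x/\delta+2$ nonzero terms remain. In both cases the sum in \eqref{l1} is at most $(\sigma C_1+1)\eta x/\delta+o(x)$. As $\eta$ is arbitrary, \eqref{l1} follows.

\medskip\noindent\emph{Step 4. Conclusion.}

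Since $\lambda(y)\to1$, we have $L(y)=y^++o(x)$ uniformly for $y\le x$. Also $x-\delta N\ge-2\delta$, and \eqref{sum} gives $E|x_N-(x-\delta N)|\le\delta(1+\sigma)$. By \eqref{opt},
$$1/\PoA=E[1-\delta N/x]+o(1).$$
It suffices to show that $E[1-\delta N/x]-M(x)\to0$ along every sequence on which $Z(x)=\int_0^1W(tx)/W(x)\,dt\in[0,1]$ converges.

Suppose that the limit of $Z(x)$ is positive. Riemann sums of monotone functions with values in $[0,1]$ give
$$\frac\delta x\sum_n\omega_n=Z(x)+o(1),\qquad \frac\delta x\sum_n\Big(1-\frac{\delta n}x\Big)\omega_n=Z(x)M(x)+o(1).$$
By \eqref{l1} we may replace $\omega_n$ by $\sigma\pi_n/u_0$ in both sums. Taking the ratio proves the claim.

Suppose that $Z(x)\to0$. For $0<t<1$ we have $Z(x)\ge(1-t)\exp(-\gamma x\eps(tx))$, so $x\eps(tx)\to\infty$. For $t<t'<1$,
$$W(tx)/W(t'x)\le\exp\big(-\gamma(t'-t)x\eps(t'x)\big)\to0 .$$
Thus the density on $[0,1]$ proportional to $W(tx)$ concentrates at $t=1$, and $M(x)\to1$.

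Now let $n=\lceil(1-t)x/\delta\rceil$. If $n\ge m$, then $P(N>n)=0$. Otherwise $x_j\le tx$ for $n<j\le m$, and \eqref{diff} gives
$$\eps(tx)P(N>n)\le v_n\le\frac1n\sum_{j=1}^nv_j\le\frac\sigma n,$$
where the last step uses \eqref{sum}. So $P(N>n)\to0$ for every $t<1$. As $N/x$ is bounded, $E[1-\delta N/x]\to1$ as well.
\done

\noindent{\bf Proof of part 3:}
Since $W$ is nondecreasing, $M(x)\ge1/2$, and so $\limsup\PoA\le2$. Put $W_1(y)=\int_0^yW$ and $W_2(y)=\int_0^yW_1$. Then
$$\frac1{1-M(x)}=\frac{xW_1(x)}{W_2(x)}\ge2 .$$
By Proposition \ref{Pcrit}, PoA converges exactly when this ratio tends to $2+\beta$ for some $\beta\in[0,\infty]$. In that case $\PoA\to1+1/(1+\beta)$. Apply Lemma \ref{Lkar} to $W_1$ and then to $W$. The ratio tends to $2+\beta$ if and only if $W$ has index $\beta$, that is,
\begin{equation}\label{tail}
\gamma\int_{tx}^x\eps(y)dy\to\beta\log(1/t)\qquad\text{for every }0<t<1 .
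\end{equation}
Clearly $\gamma y\eps(y)\to\beta$ implies \eqref{tail}. Conversely, $(1-t)x\eps(x)\le\int_{tx}^x\eps\le(1-t)x\eps(tx)$, so \eqref{tail} gives
$$\frac{\beta\,t\log(1/t)}{1-t}\le\liminf_{y\to\infty}\gamma y\eps(y)\le\limsup_{y\to\infty}\gamma y\eps(y)\le\frac{\beta\log(1/t)}{1-t}.$$
Letting $t\uparrow1$ yields $\gamma y\eps(y)\to\beta$. In the original units $\eps(y)=\mu^{-1}\int_y^\infty h$, so $\beta=b/(\mu\delta\sigma)$, which is the stated value.
\done

\begin{Ex}\normalfont
Let $h(y)=\mu/(1+y)^2$ and $c_t\mu=c_w$. For every finite $K$, $\PoA\to1$. For $K=\infty$ we have $\beta=1/\sigma$, so PoA tends to $3/2$ with exponential service and to $4/3$ with deterministic service. In a uniformly populated $d$-dimensional city, $\lambda(y)$ is proportional to $y^d$. There PoA tends to $d+1$ for every finite $K$, and is of order $R$ for $K=\infty$.
\end{Ex}

\begin{Rem}\normalfont
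Theorem \ref{Tinf} needs the finite second moment. If $E[B^2]=\infty$ and customers join only an idle server, then $r_1=\infty$, so this behaviour is an equilibrium. Admitting a second customer raises the throughput at a bounded waiting cost per unit time. Hence part 1 fails for this equilibrium.
\end{Rem}

\section{A system with exponential service}

With exponential service $r_n=1$, and the equilibrium thresholds are $x_n=x-\delta n$. We now bound PoA for all values of the parameters. Recall that $\rho=\lambda(x_e)/\mu$, and that $m$ is the largest number of customers present in equilibrium. Thus $m\le\min\{K,R\mu/c_w\}$.

\begin{Th}\label{Texp}
Let service be exponential, and let $K\le\infty$ and $h$ be arbitrary. Put $k=\max\{1,m-1\}$ and
$$H=\begin{cases}\rho,&\rho\le1,\\[1mm] \dfrac{k(\rho-1)}{1-\rho^{-k}},&\rho>1.\end{cases}$$
Then $\PoA\le1+H$. In particular, $\PoA\le1+\rho$ whenever $\rho\le1$ or $m\le2$.
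\end{Th}

The proof splits the welfare into the revenue from a fictitious toll and the remaining surplus. This device is familiar from threshold proofs of prophet inequalities \cite{SC}. Our toll is the equilibrium cost of queueing per mean service time.

\medskip
\proof
Choose the unit of distance so that $\delta=1$. The function $G(t)=L(x-t)$ is convex and nonincreasing. In equilibrium, $S_e=\sum_{n<m}\pi_nG(n)$ and $\pi_{n+1}=\lambda_n\pi_n\le\rho\pi_n$.

Fix $d\ge0$, and consider any strategy, with joining rates $\ell_n$ and stationary probabilities $p_n$. Since $x-n-y\le(x-n-d-y)^++d$, its welfare rate in state $n$ is at most $G(n+d)+d\ell_n$. Also $\sum_np_n\ell_n=1-p_0$. Its welfare is therefore at most $p_0G(d)+(1-p_0)(G(d+1)+d)$. Hence
\begin{equation}\label{toll}
S^*\le\max\{G(d),\ d+G(d+1)\}.
\end{equation}

Take $d=E(N-1)^+$, where $N$ has the equilibrium distribution. Jensen's inequality gives
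\begin{align}
G(d)&\le\pi_0G(0)+\sum_{n<m}\pi_{n+1}G(n)\le(1+\rho)S_e,\label{j1}\\
G(d+1)&\le E[G(\max\{N,1\})]\le S_e+\pi_mG(m).\label{j2}
\end{align}
It remains to bound $d+\pi_mG(m)$. For $1\le l<m$ we have $G(l-1)-G(l)\ge\lambda(x-l)=\lambda_l$. So $G(n)\ge G(m)+\sum_{l=n+1}^{m-1}\lambda_l$ for $n<m$. Also $\lambda_l\pi_n\ge\rho^{-(l-n)}\pi_{l+1}$ for $n<l$. With $\phi(l)=\rho^{-1}+\dots+\rho^{-l}$, we get
$$S_e\ge\pi_{m-1}G(m)+\sum_{l=1}^{m-1}\sum_{n<l}\lambda_l\pi_n\ge\frac{\pi_mG(m)}\rho+\sum_{l=1}^{m-1}\pi_{l+1}\phi(l).$$
The number $l/\phi(l)$ is the harmonic mean of $\rho,\dots,\rho^l$. Its maximum over $1\le l\le k$ is $H$, and $H\ge\rho$. Therefore
$$HS_e\ge\pi_mG(m)+\sum_{l=1}^{m-1}l\,\pi_{l+1}=\pi_mG(m)+d .$$
By \eqref{j1} and \eqref{j2}, both entries of the maximum in \eqref{toll} are at most $(1+H)S_e$.
\done

\begin{Pro}
Let service be exponential.
\begin{enumerate}
\item For every $\rho>0$ and every $K$, the supremum of PoA over systems with these values is at least $1+\rho$. It therefore equals $1+\rho$ if $\rho\le1$ or $K\le2$.
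\item For $\rho>1$, $k\ge1$ and $K\ge k+1$, the supremum of PoA over systems with these values and $m=k+1$ lies between $(\sqrt H-1)^2$ and $1+H$.
\end{enumerate}
\end{Pro}

\proof
Take $\delta=1$ and a small $\eta>0$.

For part 1, let $x=1$, so that $m=1$. Spread mass $\eta$ of $h$ uniformly on $[0,\eta]$, and mass $\rho-\eta$ uniformly on $[1-\eta^2,1]$. Then $S_e\le(\eta+\rho\eta^2)/(1+\rho)$. Admitting only the first group, and only to an idle server, gives $S^*\ge\eta(1-\eta)/(1+\eta)$. Let $\eta\to0$.

For part 2, let $x=k+\eta$, and spread mass $\rho$ uniformly on $[0,\eta]$. Then $\lambda_0=\dots=\lambda_k=\rho$ and $m=k+1$. Hence
$$S_e\le\rho\eta+\rho\sum_{n<k}\pi_n(k-n)=\rho\eta+\sum_{l=1}^k\pi_{l+1}\phi(l)\le\rho\eta+\frac kH .$$
Now admit customers exactly when fewer than $j=\lceil\sqrt{k/\rho}\,\rceil$ are present. The throughput is $1-(1+\rho+\dots+\rho^j)^{-1}\ge1-(k\rho)^{-1/2}$. Each admitted customer expects to gain at least $k-j+1\ge k(1-(k\rho)^{-1/2})$. Since $1<H\le k\rho$, we get $S^*\ge k(1-H^{-1/2})^2$. Letting $\eta\to0$ gives the lower bound. The upper bounds in both parts are Theorem \ref{Texp}.
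\done

\end{document}
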